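# The optimal forecast–assimilation process on the Lorenz attractor forgets regular priors faster than any power of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal filter of a chaotic flow that has no model noise and is observed in white noise. The flow is assumed to have one unstable direction, a Markov section with exponential return tails, and uniformly nonintegrable return times. By known results, the classical Lorenz equations qualify. The observation function is any $C^2$ function, and the noise has any positive intensity. The priors must be *admissible*: they are mixtures, subject to a moment condition, of regular densities on curves that extend in the unstable direction. Examples are the climatological (SRB) measure and a density on one short curve. We prove that the Wasserstein distance between the correctly and the wrongly initialized filters is almost surely below $\exp(-t^{1/10})$ for all large $t$, even if the two priors are mutually singular.

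> Linear theory suggests two obstacles to assimilating data into a perfect model of a chaotic flow. Both come from the neutral direction, which corresponds to a shift in time along the orbit. A prior with no spread in that direction should never be corrected there. A prior with some spread should be forgotten only like $1/t$. This paper shows that the exact Bayesian filter of the Lorenz model, started from an admissible prior, meets neither obstacle. Noisy data leave parts of the past itinerary in doubt, and different itineraries take slightly different times. This doubt acts as a source of noise in the neutral direction.

## I. Introduction and motivation

### A. Assimilation into a perfect chaotic model

Crisan and Ghil [1] asked why partial observations stabilize the forecast–assimilation (FA) process of an unstable model. They compared two optimal filters that use the same data but start from different priors. For linear models, under suitable hypotheses, they showed that the Wasserstein distance $W_2$ between the filters tends to zero. For nonlinear models they bounded its expectation, under hypotheses on the filter itself.

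Their motivation was deterministic chaos, whose standard example is the Lorenz system [2]
$$
\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3 . \tag{1}
$$
On a compact attractor, boundedness of $W_2$ is automatic. The questions are whether the filters converge, from which priors, and how fast.

The linear theory of perfect models [3,4] underlies the assimilation in the unstable subspace of Trevisan and coworkers [5]. It requires the prior to span both the unstable and the neutral directions. A single neutral mode shows why. If $dX=0$ and $dY=X\,dt+dW$, the filters started from $N(m_1,1)$ and $N(m_2,1)$ are at distance exactly $|m_1-m_2|/(1+t)$. Filters started from different point masses never approach each other. Every autonomous chaotic flow has a neutral mode.

### B. A rough sketch of the mechanism

Consider two orbits that separate for a bounded time and then rejoin the same stable leaf, one delayed by a small amount $d$. Noisy data cannot decide with certainty which route was taken.

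For the flows considered here, such alternatives with delay at most $d$ occur at a rate proportional to $d$. Detecting the delay takes a time of order $d^{-2}$. Many undecided alternatives therefore accumulate before any of their delays can be seen. The sums of these delays fill an interval very finely, and they can absorb an error of timing in the prior.

Section II reviews earlier work and fixes the setting. Section III states the results, and Section IV discusses them. Appendix I treats the Lorenz model and examples of priors. Appendix II contains the proofs.

## II. Mathematical framework

### A. Prior results

The relevant literature falls into four groups.

- **Linear models.** Stability goes back to Ocone and Pardoux [6]. Nguyen and Park [7] give recent quantitative results. The case without model noise is treated in [3,4].
- **General criteria without a rate.** Van Handel [8] proves stability on a compact state space when the model is observable and the true prior is absolutely continuous with respect to the wrong one. Tong and van Handel [9] treat ergodic signals with degenerate noise. Mixing of the signal in a weak sense does not suffice in general [10].
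- **Uniformly hyperbolic maps.** The closest results are those of Bröcker and Del Magno [11] for expanding maps, and the exponential stability theorem of Oljača, Kuna and Bröcker [12] for uniformly hyperbolic diffeomorphisms. These systems have no neutral direction.
- **Lorenz models.** Sanz-Alonso and Stuart [13] bound the error of the correctly initialized filter for small noise and suitable observations. Reddy and Apte [14] prove stability under an assumption that they support only numerically for (1).

We know of no earlier forgetting rate for the optimal filter of (1).

Several tools are borrowed. Coupling of measures on curves is standard in hyperbolic dynamics [15]. Nonintegrability as a source of mixing along a flow is due to Chernov [16] and Dolgopyat [17]. The exponentially fine spacing of random subset sums appears in Lueker [18]. The new step is to carry out such a coupling while keeping the two observation records identical.

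### B. The present setting

Let $\varphi_t$ be the flow of a $C^1$ vector field on $\mathbb R^d$, and let $\mathcal K$ be a compact, forward invariant set. The signal and the observations are
$$
X_t=\varphi_t(X_0),\qquad dY_t=h(X_t)\,dt+dW_t, \tag{2}
$$
with $X_0\in\mathcal K$, $h\in C^2(\mathbb R^d;\mathbb R^m)$, and $W$ an independent Brownian motion. Any nondegenerate noise covariance can be absorbed in $h$.

Let $Q$ be Wiener measure for $Y$, and put
$$
\Lambda_{t,t'}=\exp\Big(\int_t^{t'}h(X_s)\cdot dY_s-\tfrac12\int_t^{t'}|h(X_s)|^2ds\Big).
$$
For a prior $\nu$, the FA process is
$$
\pi^\nu_t(f)=\nu\big(\Lambda_{0,t}f(X_t)\big)/Z^\nu_t,\qquad Z^\nu_t=\nu(\Lambda_{0,t}).
$$
We write $P^\nu$ for the law of $(X,Y)$ when $X_0\sim\nu$.

Put $I=(0,1)$. Suppose that each letter $a$ of a countable alphabet has a $C^1$ embedding $g_a:I\to I$ and a $C^1$ return time $R_a:I\to(0,\infty)$. For a word $w=a_1\cdots a_k$, let
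$$
g_w=g_{a_1}\circ\cdots\circ g_{a_k},\qquad R_w=\sum_{j=1}^k R_{a_j}\circ g_{a_{j+1}\cdots a_k}.
$$
The *height* of a letter is $\operatorname{ht}(a)=\sup R_a$. Our assumptions concern the flow only.

- **(H1) Expansion.** The intervals $g_a(I)$ partition $I$ up to a null set. For some $\rho<1$, $|g_w'|\le C\rho^{|w|}$. The functions $\log|g_a'|$ are uniformly $\alpha$-Hölder.
- **(H2) Returns.** We have $\inf_{a,y}R_a(y)>0$, $\sup_{a,y}|R_a'(y)|<\infty$, and $\sum_a|g_a(I)|e^{\varepsilon_0\operatorname{ht}(a)}<\infty$ for some $\varepsilon_0>0$.
- **(H3) Stable leaves.** There are a Lipschitz curve $\gamma:I\to\mathcal K$, compact sets $S_y\subset\mathcal K$ containing $\gamma(y)$, and $\lambda>0$, such that
$$\operatorname{diam}\varphi_t(S_y)\le Ce^{-\lambda t},\qquad \varphi_{R_a(y)}(S_{g_a(y)})\subset S_y .$$
- **(H4) Nonintegrability.** There are $D>0$ and pairs of words $V_0,V_1$, of equal and arbitrarily large length, with $|(R_{V_1}-R_{V_0})'|\ge D$ on $I$.

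Fix $C_0<\infty$ and $\theta_0<1$. A *standard curve* is a triple $\ell=(q,s,\varrho)$ with the following properties:

- The maps $q:I\to\mathcal K$ and $s:I\to[0,\infty)$ satisfy $\varphi_{s(x)}q(x)\in S_x$, and $s$ is $C_0$-Lipschitz.
- The function $\varrho$ is a probability density on $I$, and $\log\varrho$ has $\alpha$-Hölder constant at most $C_0$.

The *law* of $\ell$ is that of $q(x)$ with $x\sim\varrho$. Its *size* is the least $H$ such that $s\le H$ and $\operatorname{diam}q(g_w(I))\le e^H\theta_0^{|w|}$ for all $w$.

**Definition.** A prior is *admissible* if, for some $C_0$ and $\theta_0$, it is a mixture of laws of standard curves whose size has a finite exponential moment of some positive order.

Appendix I checks that the SRB measure is admissible. For (1), so is every Hölder density with compact support in the open set of points of the trapping region that flow into the interior of the section.

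## III. Main results

Throughout, (H1)–(H4) hold and $h\in C^2$. The true prior $\mu$ and the assumed prior $\nu$ are both admissible.

**Theorem 1.** *There are $C,c>0$ such that, for all $t\ge0$,*
$$
E^\mu\Big[\min\Big(1,\frac{Z^\nu_t}{Z^\mu_t}\Big)\,W_2(\pi^\mu_t,\pi^\nu_t)^2\Big]\le C\exp(-c\,t^{9/89}). \tag{3}
$$
*In particular, if $\mu$ is bounded by a multiple of $\nu$, then $E^\mu W_2(\pi^\mu_t,\pi^\nu_t)\le C\exp(-t^{1/10})$.*

**Theorem 2.** *With no relation assumed between $\mu$ and $\nu$, $P^\mu$-almost surely,*
$$
W_2(\pi^\mu_t,\pi^\nu_t)\le\exp(-t^{1/10})\qquad\text{for all sufficiently large }t .
$$

*Both theorems apply to the Lorenz system (1).*

The proof has three steps.

1. A small timing error can be made much smaller, with high probability, without changing the observations (Lemma 3).
2. Consequently, the joint law of the data and the final state under one regular prior nearly dominates a fixed multiple of that law under any other (Lemma 4).
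3. At successive stages we subtract multiples of one unnormalized filter from the other. A positive proportion of the stages remove a fixed fraction of what remains.

In the random dynamical systems language of [1], admissible priors have a single pullback limit.

**Corollary.** *Let the signal be stationary on $\mathbb R$, with the SRB measure as its law. Start the filter at time $-t$ from an admissible prior. As $t\to\infty$, its value at time $0$ converges in $W_2$, in probability, to the law of $X_0$ given all past observations.*

**Remark 1.** In Theorem 2, $\nu$ may be the law of one arbitrarily short standard curve, far from the true state. It needs no spread along the flow.

**Remark 2.** Assumption (H4) cannot be dropped. The suspension of the solenoid with constant return time satisfies (H1)–(H3). Two standard curves with different constant phases then give filters that stay a fixed distance apart.

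**Remark 3.** The theorems assert forgetting of the prior, not accuracy. If only $x_3$ is observed in (1), the states $(x_1,x_2,x_3)$ and $(-x_1,-x_2,x_3)$ produce the same data. The filters nevertheless merge.

## IV. Conclusions and further work

### A. Summary

For flows satisfying (H1)–(H4), and for admissible priors, the nonlinear FA process converges in $W_2$ at a stretched exponential rate. This needs no observability, no model noise, no smallness of the observation noise, and no hypothesis on the filter.

### B. Discussion

*The rate.* The exponent $1/10$ comes from the proof. We expect exponential convergence but have not proved it.

*Accurate data.* Our constants deteriorate as the observation noise decreases, because undecided routes become rare. The linear theory may therefore describe a long transient correctly.

*Other models and priors.* Flows with several unstable directions are not covered. Neither are arbitrary priors, and some restriction is needed, since a point mass remains a point mass.

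## Appendix I. The Lorenz model and admissible priors

We use the following published result.

**Theorem A** (Tucker [19]; Araújo and Melbourne [20,21]). *The attractor of (1) has a $C^{1+\alpha}$ cross-section, foliated in a $C^{1+\alpha}$ manner by local strong stable manifolds, and a return map to that section for which (H1)–(H4) hold.*

In the terminology of [20], (H1)–(H3) describe a $C^{1+\alpha}$ hyperbolic skew product flow, and (H4) is the UNI condition. For its form with arbitrarily long words, see [22]. Tucker's proof is computer-assisted. We take $\mathcal K$ to be a trapping ellipsoid.

*Hölder densities.* Parametrize the section by $(x,z)\mapsto\Sigma(x,z)\in S_x$. By a partition of unity, it suffices to treat a Hölder density in a chart $(x,z,s)\mapsto\varphi_{-s}\Sigma(x,z)$.

Fix $(z,s)$, and let $f$ be the density as a function of $x$. On each interval $g_w(I)$ with $|w|=k$, let $f_k$ be the infimum of $f$. Then
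$$f=f_0+\sum_{k\ge1}(f_k-f_{k-1}).$$
The $k$th term is nonnegative and has mass at most $Ce^{-ck}$. It is a combination of uniform laws on intervals $g_w(I)$. Reparametrized by $g_w$, each of these is a standard curve of size at most $C+\sum_{j}\operatorname{ht}(a_j)$.

By (H1) and (H2), the mass of curves with size above $H$ is at most
$$C\sum_k\min(e^{-ck},C^ke^{-\varepsilon_0H})\le Ce^{-c'H}.$$

*The SRB measure.* The expanding map with inverse branches $g_a$ has an invariant density with Hölder logarithm. Let $(a_j)_{j\in\mathbb Z}$ be the corresponding stationary sequence. Let $x$ have itinerary $a_1a_2\cdots$, and write $x=g_{a_1}(y)$.

By (H3), the nested sets $\varphi_{R_w(x)}(S_{g_w(x)})$, with $w=a_{-k}\cdots a_0$, shrink to a point $z$. Weight the law of the sequence by $R_{a_1}(y)$, and let $u$ be uniform on $[0,1]$. The SRB measure is the law of $\varphi_{uR_{a_1}(y)}(z)$.

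Condition on $u$ and $(a_j)_{j\le1}$. By bounded distortion, this gives a standard curve in the variable $y$, with $s=(1-u)R_{a_1}$. Lemma 1 below, whose proof also applies to these two-sided orbits, bounds its size by $C(1+A)$, where
$$A=\sup_{i\ge0}\big(\operatorname{ht}(a_{1-i})-\kappa i\big).$$
By (H2), $A$ has an exponential moment.

## Appendix II. Rigorous definitions and proofs

### A. Pieces, shadowing and switches

The constants $C,c>0$ and $\theta<1$ may change from line to line. They never depend on the large parameter $r$ introduced below. We write $\|\cdot\|$ for the total variation norm, and $\|\cdot\|_*$ for the norm dual to bounded Lipschitz functions. On $\mathcal K$ we have $W_2^2\le C\|\cdot\|_*$.

Girsanov's theorem and Pinsker's inequality give the following fact.

**(G)** The observation laws for two deterministic signals $G,G'$ differ by at most $\|G-G'\|_{L^2}$ in total variation.

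A trajectory always carries its label $(\ell,x)$. If $x=g_{a_1\cdots a_j}(x_j)$, its $j$th return time is $t_j=s(x)+R_{a_1\cdots a_j}(x_j)$, and $X_{t_j}\in S_{x_j}$. The letter $a_j$ labels the excursion $[t_{j-1},t_j]$.

A *piece* $p=(\ell,w)$ is the law of $\ell$ conditioned on $x\in g_w(I)$. We parametrize it by $y=x_{|w|}$ and write $\varrho_p$ for the density of $y$. Put
$$
s_p(y)=s(g_wy)+R_w(y),\qquad \bar s_p=s_p(\tfrac12),\qquad pv=(\ell,wv).
$$
Summing geometric series in (H1) and (H2) gives bounded distortion:

**(D)** The functions $R_w$ and $s_p$ are uniformly Lipschitz, and $\log|g_w'|$ and $\log\varrho_p$ are uniformly Hölder. Hence, given any past, the next letters form a word $v$ with probability comparable to $|g_v(I)|$. In particular, the next letter satisfies $Ee^{\varepsilon_0\operatorname{ht}}\le C$.

Let $L$ be a Lipschitz constant of the vector field on $\mathcal K$. Fix $0<\kappa\le\inf_{a,y}R_a(y)$ with $e^{2L\kappa}\rho<1$.

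**Lemma 1 (shadowing).** *Let two trajectories have the same letters $a_{j-k+1},\dots,a_{j+k}$, where $k\ge1$. Suppose that $a_{j-k+1},\dots,a_{j+1}$ have heights at most $A+\kappa k$, with $A\ge0$. Then*
$$
|X_t-X'_t|\le Ce^{LA}\theta^k+C|t_j-t_j'|\qquad(t_j\le t\le t_{j+1}).
$$

*Proof.* Let $i$ be the last index with $t_i\le t-\kappa k$. Then $j-k\le i\le j$, and $u=t-t_i$ lies in $[\kappa k,A+2\kappa k]$. Also $|x_i-x_i'|\le C\rho^k$. Comparing each orbit with that of $\gamma(x_i)$ or $\gamma(x_i')$ gives
$$
|X_{t_i+u}-X'_{t_i'+u}|\le Ce^{-\lambda u}+Ce^{Lu}\rho^k .
$$
Finally, $|t_i-t_i'|\le|t_j-t_j'|+C\rho^k$, and the speed of the flow is bounded. ∎

**Lemma 2 (switches).** *There are words $U_0,U_1$ of equal length such that, for every word $v$, the function $\psi_v=R_{vU_1}-R_{vU_0}$ satisfies $c\le|\psi_v'|\le C$ and takes every value in $[-c,c]$. If $|v|,|e|\ge k$, then for all $p,w,y$,*
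$$
s_{pvU_1ew}(y)-s_{pvU_0ew}(y)=\psi_v(g_e\tfrac12)+O(\theta^k). \tag{4}
$$

*Proof.* Put $\chi_v=R_{vV_1}-R_{vV_0}$. Choose $V_0,V_1$ in (H4) so long that $|\chi_v'|\ge D/2$ for all $v$. Let $B$ be a long word with $g_B(I)$ near $\frac12$. By (D), $\chi_{vB}=\chi_B+O(\theta^{|B|})$, uniformly in $v$.

Set $U_0=BV_1BV_0$ and $U_1=BV_0BV_1$. Then
$$
\psi_v(y)=\chi_{vBV_0B}(y)-\chi_{vB}(g_{BV_0}y).
$$
This is uniformly close to $\chi_B(y)-\chi_B(\frac12)$, and its second term has derivative $O(\theta^{|B|})$. The first two claims follow. Formula (4) follows from (D), since $g_v(I)$ and $g_e(I)$ have length $O(\theta^k)$. ∎

From now on $r$ is a large power of two, and
$$
\bar r=r^{9/10},\qquad \delta_r=e^{-\bar r}.
$$
A letter is *$r$-short* if its height is at most $\bar r$. Pieces $p,p'$ are *$r$-matched* if their words end in the same $2r$ letters, all $r$-short, and $|\bar s_p-\bar s_{p'}|\le\delta_r$. Their *anchor time* $\tau_p$ is the value of $\bar s$ for $p$ with its last $r$ letters deleted.

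For matched pieces, (D) shows that $s_{p'}-s_p$ is constant up to $O(\theta^r)$. Their trajectories with the same $y$ lie on a common stable leaf at the start of the common letters. That happens at least $cr$ time units before $\tau_p$. Therefore
$$
\|\varrho_p-\varrho_{p'}\|_{L^1}\le C\theta^r,\qquad |X_t(y)-X'_t(y)|\le C\delta_r\quad\text{for all }t\ge\tau_p-2\bar r. \tag{5}
$$

### B. Absorbing a timing error

**Lemma 3.** *Let $p,p'$ be $r$-matched, and let $|\tau-\tau_p|\le1$. Consider the laws, under $p$ and $p'$, of the trajectory and the observation increments after $\tau$. After changing each law by at most $Cr^{-1/20}$ in total variation, they can be generated together as follows.*

1. *Draw words $v,v'$, a time $\tau_1$, and one common observation record on $[\tau,\tau_1]$. Each word has at most $4r^7$ letters, all $r$-short. The pieces $pv,p'v'$ are $2r$-matched, and $\tau_1$ is within $1$ of their anchor time.*
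2. *Draw the trajectories from $pv$ and $p'v'$, with fresh observation noise after $\tau_1$.*

*Proof.*

**Step 1: bits and skeleton.** Under $p$, let $v$ consist of the next $r^6$ blocks of letters, followed by $4r$ further letters. The $i$th block is $v_iu_ie_i$, where $|v_i|=|e_i|=r$ and $|u_i|=|U_0|$. Put
$$d_i=\psi_{v_i}(g_{e_i}\tfrac12).$$

Call a word *$A$-tame* if, for every $j$, its $j$th letter from the end has height at most $A+\kappa j/2$. By (D), we can fix $A_0$ so that $v_i$ is $A_0$-tame with probability at least $\frac12$, given any past.

Call block $i$ *eligible* if $v_i$ is $A_0$-tame, $u_i\in\{U_0,U_1\}$, and $|d_i|\le r^{-5}$. For an eligible block, write $u_i=U_{\beta_i}$ with $\beta_i\in\{0,1\}$. The *skeleton* $v^0$ is obtained by setting all these bits to zero. Changing the bits does not change which blocks are eligible.

Given the letters up to and including $u_i$, the next coordinate $y$ has density between $c$ and $C$, and $d_i=\psi_{v_i}(y)+O(\theta^r)$. Lemma 2 thus gives, conditionally on the earlier blocks,
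$$
P(\text{eligible})\le Cr^{-5},\qquad P\big(\text{eligible and }1-\cos\zeta d_i\ge c\big)\ge cr^{-5}. \tag{6}
$$
The second bound holds whenever $r^5\le|\zeta|\le e^{c_1r}$, for a small fixed $c_1>0$.

Call the skeleton *good* if all its letters are $r$-short and at most $Cr$ blocks are eligible. By (D), (6) and Chernoff's bound, this fails with probability at most $Ce^{-c\bar r}$. We condition on the skeleton being good.

**Step 2: times and weights factorize.** Change the bits one at a time in (4). This gives
$$
\bar s_{pv}=\bar s_{pv^0}+\sum_i\beta_id_i+O(r^6\theta^r),\qquad \sum_i|d_i|\le Cr^{-4}, \tag{7}
$$
where the sums run over eligible blocks.

The probability of $v$ is $\int\varrho_p(g_vy)|g_v'(y)|\,dy$. By (D), changing $\beta_i$ from $0$ to $1$ multiplies the integrand by
$$
\omega_i\,(1+O(\theta^r)),\qquad \omega_i=\frac{|g'_{v_iU_1}(g_{e_i}\frac12)|}{|g'_{v_iU_0}(g_{e_i}\frac12)|}\in[c,C].
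$$
At a cost $O(r^6\theta^r)$ in total variation, we may therefore take the bits to be independent given the skeleton, with odds $\omega_i$.

**Step 3: the observations factorize.** Let $X^0$ be the trajectory of $pv^0$ with $y=\frac12$. Let $X^{(i)}$ be the corresponding trajectory when only $\beta_i$ equals $1$. Let $J_i$ be the time interval that block $i$ occupies along $X^0$. Let $\tau_1$ be the value of $\bar s$ for $pv^0$ with its last $2r$ letters deleted. On $[\tau,\tau_1]$, define
$$
G^\beta=h(X^0)+\sum_i\beta_iG_i,\qquad G_i=\big(h(X^{(i)})-h(X^0)\big)1_{J_i}.
$$

At each time $t$, $G^\beta_t$ is the signal of a reference trajectory, either $X^0$ or some $X^{(i)}$. This reference agrees with every trajectory $X$ of $pv$ for $r/2$ letters on both sides of the current return. By (4) and (7), their times for that return differ by at most $Cr^{-4}$. Lemma 1 gives $|h(X_t)-G^\beta_t|\le Cr^{-4}$. Since $\tau_1-\tau\le Cr^7\bar r$,
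$$
\|h(X)-G^\beta\|_{L^2[\tau,\tau_1]}\le Cr^{-1/20}.
$$
By (G), we may replace the signal on $[\tau,\tau_1]$ by $G^\beta$. By (5), at an additional cost $Cr^4\delta_r$, we may use the same joint law of the word and the record under $p'$. In these modified laws, the record on $[\tau,\tau_1]$ depends on the trajectory only through the word. This gives item 2 of the lemma.

We claim that $\|G_i\|_{L^2}\le C$.

- The switch itself lasts a bounded time.
- After it, $X^0$ and $X^{(i)}$ share a stable leaf. Their distance $u$ time units later is at most $Ce^{-\lambda u}+Cr^{-5}$, and $|J_i|\le r^2$.
- Before it, consider the $j$th letter from the end of $v_i$. The last $2j$ letters before the switch have heights at most $A_0+\kappa j$. This follows from tameness if $2j\le r$, and from shortness otherwise. Lemma 1, with $k=j$, bounds the distance during this excursion by $C\theta^j$.

The claim follows because $\sum_j(A_0+\kappa j)\theta^{2j}<\infty$.

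The intervals $J_i$ are disjoint. Given the skeleton and the record, the bits are therefore still independent. Their posterior probabilities $\varpi_i$ of being $1$ are independent given the skeleton. The bounds on $\omega_i$ and $G_i$ imply
$$
E\big[\varpi_i(1-\varpi_i)\mid v^0\big]\ge c. \tag{8}
$$

**Step 4: the posterior delay is almost translation invariant.** Put $\Delta=\bar s_{p'}-\bar s_p$ and $\delta=\delta_{2r}/2$. Let $\Theta$ be an independent uniform variable on $[0,1]$. Let $F$ be the density of $\sum_i\beta_id_i+\delta\Theta$, given the skeleton and the record. Then
$$
|\hat F(\zeta)|^2\le\min\Big(1,\frac4{\delta^2\zeta^2}\Big)\prod_i\big[1-2\varpi_i(1-\varpi_i)(1-\cos\zeta d_i)\big].
$$
For $r^5\le|\zeta|\le e^{c_1r}$, (8) and (6) bound the expectation of the product by $C(1-cr^{-5})^{r^6}\le Ce^{-cr}$.

Apply Plancherel's formula, and split the integral at $|\zeta|=r^5$ and $|\zeta|=e^{c_1r}$:
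$$
E\|F-F(\cdot-\Delta)\|_{L^2}^2\le C\big(\delta_r^2r^{15}+e^{-cr}\delta^{-1}+e^{-c_1r}\delta^{-2}\big)\le Cr^{-2}.
$$
The support of $F$ has length at most $1$, so $E\|F-F(\cdot-\Delta)\|_{L^1}\le C/r$.

Use the same skeleton and record for both laws. By maximal coupling, we can draw their bits so that, except with probability $C/r$,
$$
\sum_i\beta_id_i+\delta\Theta=\sum_i\beta_i'd_i+\delta\Theta'+\Delta .
$$
Now $\bar s_{p'v'}=\bar s_{pv'}+\Delta+O(\theta^r)$. On this event, (7) therefore gives $|\bar s_{pv}-\bar s_{p'v'}|\le\delta_{2r}$. The last $4r$ letters agree, so the pieces are $2r$-matched. Conditioning on this event completes the proof. ∎

### C. A domination estimate

A measure on trajectories is *$A$-regular at time $t$* if it is a mixture of measures $\chi p$, where
$$t\le\bar s_p\le t+A,\qquad A^{-1}\le\chi(y)\le A,\qquad p(\chi)=1 .$$
To form the *cut* of a trajectory at time $t$, follow its itinerary to the first piece with $\bar s\ge t$, and then add its next $r$ letters.

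**Lemma 4.** *For $A\ge1$ and $\eta\in(0,1)$ there is $c_*\in(0,1)$ such that the following holds for all large $r$. Let $\mu_1,\mu_2$ be probability measures that are $A$-regular at time $t$. Then there is a measure $\Gamma$ on triples $(X,X',Y)$, where $Y$ is a record on $[t,t+r^8]$, with these properties.*

1. *The $(X,Y)$-marginal is at most $P^{\mu_1}$. The $(X',Y)$-marginal is at most $c_*P^{\mu_2}$.*
2. *Let $\vartheta$ be uniform on $[0,1]$. On a set of $\Gamma\otimes d\vartheta$-measure at least $c_*(1-\eta)$, the cuts of $X,X'$ at $t+r^8+\vartheta$ are $r$-matched and add only $r$-short letters to the initial pieces.*

*Proof.* It suffices to treat two unweighted pieces $p,p'$, with $\eta/A$ in place of $\eta$. Indeed, if $\Gamma_0$ works for them, then $A^{-2}\chi'(y')\Gamma_0$ works for $\chi p$ and $\chi'p'$, with $c_*$ divided by $A^2$. The construction below is measurable in the pieces, so it can be integrated over the mixtures. Put $\eta'=\eta/(3A)$.

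**Step 1: coupling matched pieces.** Start from an $r_0$-matched pair whose return times are within a bounded time of $t$, and whose anchor time is $\tau\ge t$. Apply Lemma 3 at the levels $r_0,2r_0,\dots,r$, and glue the couplings.

Except with probability $Cr_0^{-1/20}$, this gives a $2r$-matched pair, with identical observations from $\tau$ up to a time within $1$ of its anchor time. The added letters take at most $Cr^7\bar r\le r^8/2$ time units.

Next couple the remaining coordinates $y$ to be equal, and the observations to be equal until $t+r^8$. By (5) and (G), this fails with probability at most $Cr^4\delta_{2r}$.

Along the common continuation, the two values of $\bar s$ differ by at most $2\delta_{2r}$. The cuts add the same letters unless $t+r^8+\vartheta$ lies within $2\delta_{2r}$ of one of these values. At most $C$ of the values lie in any unit interval, so this has probability at most $C\delta_{2r}$. A letter that is not $r$-short occurs with probability at most $Cr^8e^{-\varepsilon_0\bar r}$.

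Fix $r_0$ so large that the total failure probability is below $\eta'$ for all large $r$.

**Step 2: reaching a matched pair.** By Lemma 2, there are words $B_0=v_*U_0e_*$ and $B_1=v_*U_1e_*$ such that replacing $B_0$ by $B_1$, in any context, delays the final return by an amount in $[\delta_{r_0}/4,\delta_{r_0}/2]$.

Fix a letter $a$. Consider the times $s_{pw}(y)$ for the words
$$
w=a^jB_1^{\,i}B_0^{\,N-i},\qquad j\ge0,\quad 0\le i\le N .
$$
For $i=0$, these times tend to infinity with $j$, in steps bounded independently of $N$. Take $N$ so large that $N\delta_{r_0}/4$ exceeds this bound. Then, for every $y$, each target time beyond $t+C_1$ is within $\delta_{r_0}$ of one of the times $s_{pw}(y)$. Here $C_1$ depends only on $A$ and $r_0$.

Under $p'$, let $w'$ be the next $k_0$ letters, and let $v$ be the following $2r_0$ letters. Fix $k_0$ so large that $s_{p'w'}\ge t+C_1$. If $r_0$ was chosen large enough, then with probability at least $1-\eta'$ the letters of $v$ are $r_0$-short and $w'v$ belongs to a fixed finite set.

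For each such $w'v$, choose $w$ as above, with $y=g_v(\frac12)$ and target $s_{p'w'}(y)$. The pieces $pwv$ and $p'w'v$ are $r_0$-matched. Their anchor time $\tau$ lies in $[t,t+C_2]$. Only finitely many words $wv$ occur, so each has probability at least some $c_2>0$ under $p$.

**Step 3: the early observations.** Let $Q_X$ be the law of the record on $[t,\tau]$ given $X$. The log-likelihood ratio of $Q_X$ and $Q_{X'}$ is Gaussian, with bounded mean and variance. Hence there is $c_3\in(0,1)$ such that $Q_X\wedge c_3Q_{X'}$ always has mass at least $c_3(1-\eta')$.

For each $w'v$ from Step 2, take the coupling of Step 1, restricted to identical records after $\tau$. Append the early record with the kernel $Q_X\wedge c_3Q_{X'}$. Let $\Gamma$ be the sum of these measures, with weights $c_2P^{p'}(w'v)$.

Since $c_2P^{pwv}\le P^p$, the first marginal is at most $P^p$. The second is at most $c_2c_3P^{p'}$. The successful mass is at least $c_2c_3(1-3\eta')$. ∎

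### D. Regularity of the posterior

Put
$$n=r^8,\qquad T_k=2kn,\qquad T_k'=T_k+n .$$
Enlarge $Q$ by independent uniform variables $\vartheta_k$ on $[0,1]$, with $\vartheta_k$ revealed at time $T_k$. We write $\epsilon_r$ for any bound of the form $Ce^{-c\bar r}$.

A piece is *moderate* if its curve has size at most $\bar r$ and all its letters are $r$-short. A *stage-$0$ piece* is a moderate piece with the empty word. For $k\ge1$, a *stage-$k$ piece* is a moderate cut at $T_k+\vartheta_k$.

For a stage-$k$ piece $p$, define
$$
\Phi_kp=\sum_{p'}P^p(p')\;p'(\Lambda_{T_k,T_{k+1}})\;p' ,
$$
where the sum runs over the stage-$(k+1)$ pieces that extend $p$. Thus $\Phi_k$ averages the likelihood over each moderate cut and discards the other cuts. We extend it linearly. Under $Q$, it does not increase expected mass.

**Lemma 5.** *Let $p$ be a stage-$k$ piece.*

*(a) We have $E_Q\|\Lambda_{T_k,T_{k+1}}p-\Phi_kp\|\le\epsilon_r$.*

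*(b) For each $\eta_1>0$ there is an $A$ such that, for all large $r$, $\Lambda_{T_k,T_k'}p$ splits into two positive parts. The first is $A$-regular at $T_k'$ and is built from moderate pieces. The second has $Q$-expected mass at most $\eta_1$.*

*Proof.* At most $Cn$ letters are added, so the extensions that are not moderate have probability at most $\epsilon_r$.

The moderate extensions used below have at least $r^7$ letters. Two trajectories in such a piece satisfy
$$
|X_t-X_t'|\le C\theta^{r/2} \tag{9}
$$
from time $0$ until $r/2$ letters before the end of its word. For $t\ge t_{r/2}$, this is Lemma 1. Earlier times satisfy $t\le r^2$, and then the distance is at most $e^{Lr^2+\bar r}\theta_0^{r^7}$.

For a cut at $T_{k+1}+\vartheta_{k+1}$, (9) covers all $t\le T_{k+1}$. Together with (G), this proves (a).

For (b), stop the itinerary at the first piece $p'$ with $\bar s_{p'}\ge T_k'$. Since $\bar s_p\le T_k+r^2$, the last $2r$ letters of a moderate $p'$ are all new. We first show that they are usually $A_1$-tame, for large $A_1$.

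Suppose that the $j$th letter from the end has height above $A_1+\kappa j/2$. The word preceding it has $T_k'-\bar s\in(l,l+1]$ for some integer $l\ge0$. The heights of the next $j$ letters then add up to at least $l-C$. For each $l$, at most $C$ indices are possible, and they can be listed as stopping times. By (D), the probability of this event is at most
$$
C\sum_{l\ge0}\min\big(e^{-\varepsilon_0(A_1+\kappa j/2)},\,C^je^{-\varepsilon_0l}\big)\le C(A_1+j)e^{-\varepsilon_0(A_1+\kappa j/2)} .
$$
For large $A_1$, the sum over $j$ is below $\eta_1/3$.

Now let $p'$ be moderate, with its last $2r$ letters $A_1$-tame. In the rest of this proof, constants may depend on $A_1$. We have $\bar s_{p'}\le T_k'+C$. For $j\le r$, the $j$th excursion from the end lies within $Cj^2$ of $T_k'$. During it, two trajectories of $p'$ are within $C\theta^j$ of each other, by Lemma 1. Combining this with (9) gives
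$$
|X_t-X_t'|\le C\big(e^{-c\sqrt{T_k'-t}}+\theta^{r/2}\big)\qquad(T_k\le t\le T_k').
$$

Let $\xi_l$ be one plus the oscillation of $Y$ on $[T_k'-l-1,T_k'-l]$. Integrate by parts on each such interval, using $h\in C^2$. Then
$$
\operatorname{osc}_{p'}\log\Lambda_{T_k,T_k'}\le C\sum_{l<n}\xi_l\big(e^{-c\sqrt l}+\theta^{r/2}\big).
$$
The right side has bounded expectation under $P^p$. For large $A$, it exceeds $\log A$ with probability below $\eta_1/3$.

Outside the exceptional events, the posterior within $p'$ is $A$-regular. The $Q$-expected mass of the exceptional part equals its $P^p$-probability, which is at most $\eta_1$. ∎

### E. Proof of Theorem 1

Let $T$ be large. Take $r$ to be the largest power of two with $T_K\le T$, where $K=\lceil\bar r\rceil$. Then $T\le Cr^{89/10}$, so $\bar r\ge cT^{9/89}$.

Fix $\eta_1=e^{-3}/8$. Take $A$ from Lemma 5, and take $c_*$ from Lemma 4 with $\eta=1/8$.

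**The recursion.** Let $\sigma_0$ and $u_0$ be the parts of $\mu$ and $\nu$ that come from curves of size at most $\bar r$. The omitted masses are at most $\epsilon_r$. Put $\sigma_{k+1}=\Phi_k\sigma_k$, and let $Z_k$ be the mass of $\sigma_k$.

We construct $u_k=u_k^+-u_k^-$, where $u_k^\pm$ are positive mixtures of stage-$k$ pieces and $u_0^-=0$. Let $M_k$ be the sum of their masses. Let $M_k'$ and $Z_k'$ be the corresponding masses after multiplication by $\Lambda_{T_k,T_k'}$.

Call stage $k$ *$u$-good* if the regular parts from Lemma 5(b) carry at least $7/8$ of $M_k'$, and $M_k'>0$. Define *$\sigma$-good* in the same way, using $Z_k'$. Unless the stage is both, put $u_{k+1}^\pm=\Phi_ku_k^\pm$ and $b_k=0$.

Suppose that it is both. One sign, say $+$, then has a regular part of mass $m\ge M_k'/3$. The other case is symmetric. Put $b_k=c_*m/Z_k'$, and consider the two measures
$$
\Phi_ku_k^+\qquad\text{and}\qquad\Phi_ku_k^-+b_k\sigma_{k+1}.
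$$

Apply Lemma 4 at time $T_k'$ to the normalized regular parts of $\Lambda_{T_k,T_k'}u_k^+$ and $\Lambda_{T_k,T_k'}\sigma_k$. Disintegrate $\frac78m\Gamma$ with respect to $Q$, and keep its successful part. For almost every record and $\vartheta_{k+1}$, this gives a measure on $r$-matched pairs of stage-$(k+1)$ pieces. Its marginals are bounded by the weights in $\Phi_ku_k^+$ and in $b_k\sigma_{k+1}$. Remove these marginals from the two measures above, and call the results $u_{k+1}^+$ and $u_{k+1}^-$.

Conditionally on the information at $T_k'$, the $Q$-expectation of $M_{k+1}$ is then at most
$$
M_k'+c_*m-2\big(\tfrac78\big)^2c_*m\le\big(1-\tfrac{c_*}6\big)M_k'. \tag{10}
$$
Thus $M$ and $Z$ are supermartingales under $Q$. Moreover, $|b_j|Z_j'\le M_j'$, so $E_Q[|b_j|Z_k]\le1$ for $j<k$.

**Counting good stages.** Let $N_u$ and $N_\sigma$ count the stages $k<K$ that fail to be $u$-good and $\sigma$-good, respectively. Let $N_g$ count the stages that are both.

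Given the information at $T_k$, Lemma 5(b) bounds the expectation of $M_k'1_{\{\text{not }u\text{-good}\}}$ by $8\eta_1M_k$. The same holds for $\sigma$. Iterating these bounds and (10) gives
$$
E_Q[M_Ke^{3N_u}]\le2^K,\qquad E_Q[Z_Ke^{3N_\sigma}]\le2^K,\qquad E_Q\big[M_K(1-\tfrac{c_*}6)^{-N_g}\big]\le1 .
$$
Let $\mathcal E=\{N_\sigma\le K/3\}$. On $\mathcal E$, either $N_u>K/3$ or $N_g\ge K/3$. Hence
$$
E_Q[M_K1_{\mathcal E}]+E_Q[Z_K1_{\mathcal E^c}]\le Ce^{-cK}\le\epsilon_r. \tag{11}
$$

**The accumulated error.** For a signed measure $u$ on trajectories, let $\mathcal L_tu$ be the image of $\Lambda_{t,T}u$ under $X_T$. Averaging over the observations after $t$ gives $E_Q\|\mathcal L_tu\|_*\le\|u\|$. If $p,p'$ are matched stage-$k$ pieces, then (5) and (G) give
$$
E_Q\|\mathcal L_{T_k}(p-p')\|_*\le C\sqrt T\,\delta_r\le\epsilon_r. \tag{12}
$$

Put $V_k=u_k+(b_0+\dots+b_{k-1})\sigma_k$. By construction, $\Phi_kV_k-V_{k+1}$ is a mixture of differences of matched pieces, with expected total weight at most $1$. Also $E_Q\|V_k\|\le1+k$. Lemma 5(a) and (12) therefore give
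$$
E_Q\|\mathcal L_{T_k}V_k-\mathcal L_{T_{k+1}}V_{k+1}\|_*\le(k+2)\epsilon_r .
$$
Sum over $k$, and absorb the powers of $K$ into $\epsilon_r$. With $\tilde\sigma=\mathcal L_{T_K}\sigma_K$ and $b=\sum_{k<K}b_k$, we obtain from this and (11)
$$
E_Q\big[\|\mathcal L_0\nu-b\tilde\sigma\|_*1_{\mathcal E}\big]\le\epsilon_r .
$$
The same telescoping, without cancellations, gives $E_Q\|\mathcal L_0\mu-\tilde\sigma\|\le\epsilon_r$.

**Normalization.** Let $\tilde\pi$ be $\tilde\sigma$ normalized, or any probability measure if $\tilde\sigma=0$. Testing against the constant $1$ shows that
$$
Z_T^\nu\|\pi_T^\nu-\tilde\pi\|_*\le2\|\mathcal L_0\nu-b\tilde\sigma\|_*,\qquad
Z_T^\mu\|\pi_T^\mu-\tilde\pi\|_*\le2\|\mathcal L_0\mu-\tilde\sigma\|_* .
$$
By (11), we also have $E_Q[Z_T^\mu1_{\mathcal E^c}]\le\epsilon_r$. Consequently,
$$
E_Q\big[\min(Z_T^\mu,Z_T^\nu)\,\|\pi_T^\mu-\pi_T^\nu\|_*\big]\le C\exp(-cT^{9/89}). \tag{13}
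$$
Since $Z_T^\mu$ is the density of the observation law under $P^\mu$, this proves (3).

If $\mu\le C\nu$, then $Z_T^\nu/Z_T^\mu\ge1/C$. The second assertion follows because $9/89>1/10$. ∎

### F. Proofs of Theorem 2 and the Corollary

We first show that the positive $P^\mu$-martingale $Z_t^\nu/Z_t^\mu$ has a positive limit.

Fix $\eta\in(0,\frac12)$. For large $A$, both $\mu$ and $\nu$ have parts of mass at least $1-\eta$ that are $A$-regular at time $0$. Apply Lemma 4 to these parts, normalized, with $\mu_1$ taken from $\nu$ and $\mu_2$ from $\mu$. For an event $\mathcal B$ determined by the observations on $[0,r^8]$,
$$
c_*\big(P^{\mu_2}(\mathcal B)-\eta\big)\le\Gamma(\mathcal B)\le P^{\mu_1}(\mathcal B).
$$
Hence $P^\mu(\mathcal B)\le2P^\nu(\mathcal B)/c_*+2\eta$, with $c_*$ independent of $r$.

For $\mathcal B=\{Z_t^\nu/Z_t^\mu\le x\}$, we have $P^\nu(\mathcal B)\le x$. Let $t\to\infty$, then $x\to0$, and then $\eta\to0$. This shows that the limit is positive almost surely.

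Now (13) and the Borel–Cantelli lemma give, almost surely, for all large integers $k$,
$$
\|\pi_k^\mu-\pi_k^\nu\|_*\le\exp(-3k^{1/10}).
$$

Let $\xi_k$ be one plus the oscillation of $Y$ on $[k,k+1]$. For $t$ in this interval, $\log\Lambda_{k,t}$ is a function of $X_k$ whose supremum norm and Lipschitz constant are at most $C\xi_k$. Bayes' formula then gives
$$
\|\pi_t^\mu-\pi_t^\nu\|_*\le e^{C\xi_k}\|\pi_k^\mu-\pi_k^\nu\|_* .
$$
Almost surely, $\xi_k=O(\log k)$. Since $W_2^2\le C\|\cdot\|_*$, Theorem 2 follows. ∎

For the Corollary, start the filter at time $-t$ from the SRB measure. Its value at time $0$ is the law of $X_0$ given the observations on $[-t,0]$. By martingale convergence, this tends to the law of $X_0$ given the whole past. By stationarity and Theorem 2, its distance from the filter started from any admissible prior tends to zero in probability. ∎
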